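# Asynchronous Block-Iterative Splitting When Nonmonotone Blocks Compensate in an Unknown Way, and an ADMM-Like Application

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein's asynchronous block-iterative splitting method converges weakly when every operator is maximal monotone and a solution exists. We replace its multiplier vector by a multiplier function, updated by the same kind of projection. The resulting method handles maximal hypomonotone operators whose defects of monotonicity at one Kuhn–Tucker point compensate each other, provided the proximal parameters respect a bound on the hypomonotonicity. The defects need not be known. They may be scalar moduli in Hilbert space or matrices in finite dimension. Given a bounded set containing the solution, they may be any sufficiently smooth functions in finite dimension. With bounded delays the residuals are square summable. A variant that stores a slowly growing number of halfspaces converges strongly and needs no delay bound. The original convergence theorem is a special case of our main result. We also show how to learn a quadratic inequality in both the primal and dual variables, and derive an asynchronous ADMM-like method for a class of problems in which every block may be nonconvex.

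## 1 Introduction

This paper concerns decomposition methods for the problem

$$\min\ \sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^n M_ix_i=b, \tag{1}$$

and for the more general inclusion

$$0\in\sum_{i=1}^n L_i^*T_i(L_iz), \tag{2}$$

where the $T_i$ are set-valued and the $L_i$ are bounded linear operators.

Combettes and Eckstein [7] introduced a projective splitting method for (2) that processes only some operators at each iteration and may use outdated information. Eckstein [9] simplified it, proved weak convergence [9, Proposition 14], and derived an asynchronous method for (1) resembling the alternating direction method of multipliers (ADMM). Later work added forward steps [16], richer problem structure [5], summable errors [17], and rates for the synchronous case [15]. These results require each operator to be monotone.

Other splitting methods allow one operator to make up for the nonmonotonicity of another. They include adaptive Douglas–Rachford splitting [8], progressive decoupling [20, 10], and methods for semimonotone operators [11, 19]. Closest to our setting are the multioperator results of Alcantara, Dao and Takeda [2, 3]. As far as we know, this line of work has three restrictions:

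- The iterations are synchronous.
- The defect of monotonicity is bounded by a quadratic form.
- The admissible parameters depend on that form. For two operators with moduli $\alpha$ and $-\alpha$, for example, the stepsizes must satisfy an equation involving the exact value of $\alpha$ [2, Lemma 6].

There are also nonconvex ADMM variants that are asynchronous [6] or adapt to unknown weak convexity constants [18]. They concern optimization problems, and their guarantees are stated in terms of stationarity.

We remove the three restrictions together for hypomonotone operators. The separator of [9] is $\langle Lz-x,y\rangle+\langle w,x\rangle$, and its second term is a linear function of $x$ that vanishes on the range of $L$. We let this term be a nonlinear function with the same vanishing property. The separator remains affine in the unknowns, so a single projection updates both the solution estimate and the estimate of how the blocks compensate. There is no inner loop.

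Section 2 proves the main result, Proposition 5, which contains [9, Proposition 14]. Section 3 applies it to unknown scalar, matrix and smooth defects, and shows that the original algorithm can diverge even in the scalar case. Section 4 treats unknown quadratic inequalities that also involve the dual variables. It also shows that Section 3 covers problems for which no such inequality exists. Section 5 returns to (1).

These gains have a cost. For nonmonotone problems, the version with closed-form projections is shown to have square-summable residuals, but we do not prove that its whole sequence converges. For that conclusion we solve a projection problem whose number of constraints grows, although as slowly as one wishes. Nonquadratic defects also require storing past subproblem solutions.

Several ingredients are classical. Multiplier functions go back at least to Gould [13], and the use of features to make a nonlinear inequality linear goes back to [1]. Treating a product of unknowns as a new unknown, as in Section 4, is standard in adaptive control [12]. Our strongly convergent rule combines Haugazeau's method [14], also used in [7], with the nested-set argument of [21].

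## 2 Block-Iterative Splitting with a Multiplier Function

Let $\mathcal H_0,\dots,\mathcal H_n$ be real Hilbert spaces, with $T_i:\mathcal H_i\rightrightarrows\mathcal H_i$ and $L_i:\mathcal H_0\to\mathcal H_i$. Write

$$\mathcal H=\mathcal H_1\times\dots\times\mathcal H_n,\qquad Lz=(L_1z,\dots,L_nz),\qquad \mathcal W=\ker L^*,$$

$$G=\{(x,y)\in\mathcal H\times\mathcal H \mid y_i\in T_i(x_i)\text{ for all }i\}.$$

The Kuhn–Tucker set is

$$Z=\{(z,w)\in\mathcal H_0\times\mathcal W\mid (Lz,w)\in G\}.$$

A point $z$ solves (2) exactly when $(z,w)\in Z$ for some $w$. In our setting $Z$ need not be convex.

The algorithm uses the following data:

- A nonempty closed convex set $X\subseteq\mathcal H_0$, which may be all of $\mathcal H_0$.
- A Hilbert space $\mathcal Y$ and a Fréchet differentiable *feature map* $\Xi:\mathcal H\to\mathcal Y$ such that $\Xi\circ L=0$ and $\Xi'$ is $\beta$-Lipschitz.
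- Constants $0<\underline\mu\le\overline\mu$, $\ 0<\underline\rho\le\overline\rho<2$ and $\sigma\in[0,1)$.

Its state is $\pi=(z,\eta)\in\Omega=X\times\mathcal Y$, where $\eta$ represents the multiplier function $\langle\eta,\Xi(\cdot)\rangle$. The gradient of this function at $Lz$ serves as the ordinary multiplier:

$$w^k=\Xi'(Lz^k)^*\eta^k. \tag{3}$$

Differentiating $\Xi\circ L=0$ shows that $w^k\in\mathcal W$.

A *task* for block $i$, issued at iteration $\ell$, chooses any $\hat\mu\in[\underline\mu,\overline\mu]$ and defines $\mu$ by

$$\frac1\mu=\frac1{\hat\mu}+\frac{\beta\|\eta^\ell\|}{1-\sigma}. \tag{4}$$

It returns a pair $(x_i,y_i)\in\operatorname{Gph}T_i$ such that $\xi=L_iz^\ell-x_i$ and $\upsilon=y_i-w_i^\ell$ satisfy

$$\langle\xi,\upsilon\rangle\ge(1-\sigma)\max\{\mu^{-1}\|\xi\|^2,\ \mu\|\upsilon\|^2\}. \tag{5}$$

An exact resolvent step, $x_i+\mu y_i=L_iz^\ell+\mu w_i^\ell$, satisfies (5). In terms of the error $\mu\upsilon-\xi$, condition (5) is equivalent to the relative error conditions (14)–(15) of [9].

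---

**Algorithm 1.** Choose $\pi^0\in\Omega$ and let $I_0=\{1,\dots,n\}$. For $k=0,1,\dots$:

1. Compute $w^k$ by (3).
2. For each $i$ in a set $I_k\subseteq\{1,\dots,n\}$, let $(x_i^k,y_i^k)$ be the result of a task issued at some iteration $\ell(i,k)\le k$. For the other blocks, keep the previous pair and set $\ell(i,k)=\ell(i,k-1)$.
3. Form the affine function
$$c_k(z,\eta)=\langle Lz-x^k,y^k\rangle+\langle\eta,\Xi(x^k)\rangle,\qquad \nabla c_k=\big(L^*y^k,\ \Xi(x^k)\big).$$
4. Obtain $\pi^{k+1}$ by Rule R or Rule A, using the same rule throughout.

---

Both rules are defined for any nonempty closed convex subset $\Omega$ of a Hilbert space and any continuous affine functions $c_k$. Put $H_k=\{\pi\mid c_k(\pi)\le0\}$.

**Rule R (relaxed).** Choose $\rho_k\in[\underline\rho,\overline\rho]$ and set

$$\pi^{k+1}=\operatorname{proj}_\Omega(\pi^k-\theta_k\nabla c_k),\qquad \theta_k=\rho_k\frac{\max\{0,c_k(\pi^k)\}}{\|\nabla c_k\|^2},$$

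with $\theta_k=0$ if $\nabla c_k=0$.

**Rule A (anchored).** Fix an infinite set $\mathcal J\subseteq\mathbb N$, however sparse, and let $W_j=\{\pi\mid\langle\pi-\pi^j,\pi^0-\pi^j\rangle\le0\}$. Take $\pi^{k+1}$ to be the projection of $\pi^0$ onto

$$\Omega\cap H_k\cap W_k\cap\bigcap_{j\in\mathcal J,\ j<k}W_j. \tag{6}$$

If $\mathcal J$ consists of the powers of two, (6) involves $O(\log k)$ halfspaces.

We call the choice $X=\mathcal H_0$, $\mathcal Y=\mathcal W$, $\Xi=\operatorname{proj}_{\mathcal W}$, $\beta=0$ the *linear case*. There $\eta^k=w^k$ and $\mu=\hat\mu$, and Rule R gives the iteration of [9, Algorithm 1].

We begin with two lemmas that do not depend on the form of $c_k$.

**Lemma 1.** *Suppose that some $\pi^*\in\Omega$ lies in every $H_k$ that is generated. Let $\Delta=\|\pi^0-\pi^*\|$ and $\alpha_k=\operatorname{dist}(\pi^k,H_k)$. Then both rules are well defined, $\|\pi^k-\pi^0\|\le2\Delta$, and*

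$$\sum_k\big(\alpha_k^2+\|\pi^{k+1}-\pi^k\|^2\big)\le C\Delta^2,$$

*where $C$ depends only on $\underline\rho$ and $\overline\rho$. Under Rule R, $\|\pi^k-\pi^*\|$ is nonincreasing. Under Rule A, $\{\pi^k\}$ converges strongly.*

*Proof.* Under Rule R, the usual estimate for a relaxed projection and the nonexpansiveness of $\operatorname{proj}_\Omega$ give

$$\|\pi^{k+1}-\pi^*\|^2\le\|\pi^k-\pi^*\|^2-\rho_k(2-\rho_k)\alpha_k^2,\qquad \|\pi^{k+1}-\pi^k\|\le2\alpha_k.$$

The claims follow by summation.

Under Rule A, $W_0$ is the whole space. If $\pi^*\in W_j$ for all $j\le k$, then the set (6) contains $\pi^*$. Hence $\pi^{k+1}$ exists and is within $\Delta$ of $\pi^0$, and the characterization of projections gives $\pi^*\in W_{k+1}$. By induction, $E_k=\|\pi^k-\pi^0\|^2\le\Delta^2$ for all $k$.

Whenever $\pi^l\in W_j$, expanding $E_l$ gives

$$\|\pi^l-\pi^j\|^2\le E_l-E_j. \tag{7}$$

With $l=j+1$, this shows that $E_k$ increases to a limit and that the squared steps sum to at most $\Delta^2$. Also $\alpha_k\le\|\pi^{k+1}-\pi^k\|$, because $\pi^{k+1}\in H_k$. Finally, (7) holds for every $j\in\mathcal J$ and every $l>j$. Since $\mathcal J$ is infinite, the sequence is Cauchy. □

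We say that the *staleness is at most $\tau$* if $k-\ell(i,k)\le\tau$ for all $i$ and $k$. Define

$$\delta_k=\max_i\|\pi^k-\pi^{\ell(i,k)}\|.$$

**Lemma 2.** *In the setting of Lemma 1, suppose that numbers $r_k\ge0$ and constants $\kappa,C>0$ satisfy*

$$c_k(\pi^k)\ge\kappa r_k^2-C\delta_k(r_k+r_k^2+\delta_k),\qquad \|\nabla c_k\|\le C(r_k+r_k^2). \tag{8}$$

1. *If the staleness is at most $\tau$, then $\sum_k\min\{r_k,1\}^2\le C'(1+\tau^2)\Delta^2$, where $C'$ depends only on $\kappa,C,\underline\rho,\overline\rho$.*
2. *Under Rule A, if $\ell(i,k)\to\infty$ for each $i$, then $r_k\to0$.*

*Proof.* Let $\varepsilon_k=\alpha_k+\delta_k$. Since $c_k(\pi^k)\le\alpha_k\|\nabla c_k\|$, we obtain from (8) that

$$\kappa r_k^2\le C\varepsilon_k(r_k+r_k^2)+C\varepsilon_k^2.$$

If $\varepsilon_k\le\kappa/(2C)$, this gives $\frac\kappa2r_k^2\le C\varepsilon_kr_k+C\varepsilon_k^2$, so $r_k$ is at most a constant times $\varepsilon_k$. Otherwise $1\le(2C/\kappa)\varepsilon_k$. In both cases

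$$\min\{r_k,1\}\le C''(\alpha_k+\delta_k).$$

If the staleness is at most $\tau$, then

$$\delta_k^2\le\tau\sum_{j=\max\{0,k-\tau\}}^{k-1}\|\pi^{j+1}-\pi^j\|^2.$$

Thus $\sum_k\delta_k^2\le\tau^2\sum_j\|\pi^{j+1}-\pi^j\|^2$, and Lemma 1 gives part 1. In part 2, $\alpha_k\to0$, and $\delta_k\to0$ because $\{\pi^k\}$ converges. □

We now state the hypotheses for Algorithm 1.

**Assumption 3.** *Every task returns a pair satisfying (5), and $\ell(i,k)\to\infty$ as $k\to\infty$ for each $i$.*

**Assumption 4.** *There exists $\pi^*=(z^*,\eta^*)\in\Omega$ such that*

$$\langle x-Lz^*,y\rangle\ge\langle\eta^*,\Xi(x)\rangle \tag{9}$$

*for every pair $(x,y)=(x^k,y^k)$ that the algorithm generates.*

It suffices that (9) hold on $G$. The algorithm does not use $\pi^*$. In the linear case, (9) reads $\langle x-Lz^*,y-\eta^*\rangle\ge0$, which holds for every $\pi^*\in Z$ if the $T_i$ are monotone.

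We measure progress by the computable residual

$$r_k=\big(\|x^k-Lz^k\|^2+\|y^k-w^k\|^2\big)^{1/2}. \tag{10}$$

It bounds the distance from $(Lz^k,w^k)$ to $G$.

**Proposition 5 (main result).** *Under Assumptions 3 and 4, Algorithm 1 has the following properties.*

1. *The sequences $\{z^k\}$, $\{\eta^k\}$ and $\{w^k\}$ are bounded, and the parameters $\mu$ in (4) are bounded away from zero.*
2. *If the staleness is at most $\tau$, then under either rule*
$$\sum_{k=0}^\infty\min\{r_k,1\}^2\le C(1+\tau^2).$$
*The constant $C$ depends only on $n$, $\|L\|$, $\beta$, $\|\Xi'(0)\|$, $\|\pi^0\|$, $\|\pi^*\|$ and $\underline\mu,\overline\mu,\underline\rho,\overline\rho,\sigma$.*
3. *Under Rule A, with no bound on the staleness, $r_k\to0$ and there is a point $(z^\infty,w^\infty)$ such that*
$$z^k\to z^\infty,\qquad w^k\to w^\infty,\qquad x^k\to Lz^\infty,\qquad y^k\to w^\infty$$
*strongly. If the $T_i$ have closed graphs, then $(z^\infty,w^\infty)\in Z$.*
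4. *In the linear case with Rule R, suppose that the $T_i$ are maximal monotone, $Z\ne\emptyset$, and the staleness is bounded. Then the same four limits hold weakly for some $(z^\infty,w^\infty)\in Z$.*

*Proof.* Inequality (9) says that $c_k(\pi^*)\le0$. Lemma 1 therefore applies, and part 1 follows from (3) and (4). Let $\mu_{\min}>0$ be the resulting lower bound on $\mu$. Below, $C$ denotes constants that depend only on the quantities listed in part 2.

Put $g^k=(x^k,y^k)$ and $t^k=(Lz^k,w^k)$, so that $r_k=\|g^k-t^k\|$. We verify (8).

Since $\Xi(Lz^k)=0$ and $\Xi'$ is $\beta$-Lipschitz,

$$\|\Xi(x^k)-\Xi'(Lz^k)(x^k-Lz^k)\|\le\tfrac\beta2\|x^k-Lz^k\|^2. \tag{11}$$

Together with $L^*y^k=L^*(y^k-w^k)$, this proves the second inequality of (8).

By (3) and (11), we also have

$$c_k(\pi^k)\ge q_k(g^k-t^k),\qquad\text{where}\quad q_k(x,y)=-\langle x,y\rangle-\tfrac\beta2\|\eta^k\|\,\|x\|^2. \tag{12}$$

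Let $\xi_i,\upsilon_i$ be the vectors in (5) for the task that produced $(x_i^k,y_i^k)$. Averaging the two bounds in (5) and using (4) gives

$$\langle\xi_i,\upsilon_i\rangle\ge\tfrac\beta2\|\eta^{\ell(i,k)}\|\,\|\xi_i\|^2+\kappa\big(\|\xi_i\|^2+\|\upsilon_i\|^2\big),\qquad \kappa=\tfrac{1-\sigma}2\min\{1/\overline\mu,\ \mu_{\min}\}.$$

Let $d^k\in\mathcal H\times\mathcal H$ have blocks $(-\xi_i,\upsilon_i)=g_i^k-t_i^{\ell(i,k)}$. Since $\|\eta^{\ell(i,k)}\|\ge\|\eta^k\|-\delta_k$, summation over $i$ shows that the quadratic form

$$\tilde q_k=q_k-\big(\kappa-\tfrac\beta2\delta_k\big)\|\cdot\|^2$$

is nonnegative at $d^k$.

The map $(z,\eta)\mapsto(Lz,\Xi'(Lz)^*\eta)$ is Lipschitz on bounded sets, so $\|d^k-(g^k-t^k)\|\le C\delta_k$. The forms $\tilde q_k$ are uniformly bounded, and hence

$$\tilde q_k(g^k-t^k)\ge-C\delta_k(r_k+\delta_k).$$

With (12), this is the first inequality of (8). Lemma 2 now proves part 2.

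Under Rule A, Lemmas 1 and 2 show that $\{\pi^k\}$ converges strongly and that $r_k\to0$. By (3), $\{w^k\}$ converges to some $w^\infty\in\mathcal W$. The points $g^k\in G$ then converge to $(Lz^\infty,w^\infty)$, which proves part 3.

In part 4, every point of $Z$ can serve as $\pi^*$, so $\{(z^k,w^k)\}$ is Fejér monotone with respect to $Z$. Fix $(\tilde x,\tilde y)\in G$. Monotonicity and $r_k\to0$ give

$$\liminf_k\ \langle Lz^k-\tilde x,\ w^k-\tilde y\rangle\ge0.$$

This inner product is a continuous affine function of $(z^k,w^k)\in\mathcal H_0\times\mathcal W$, because $\langle Lz^k,w^k\rangle=0$. The inequality therefore holds at every weak cluster point, and maximality places that point in $Z$. Weak convergence follows from [4, Theorem 5.5], and extends to $x^k$ and $y^k$ because $r_k\to0$. □

**Remark 1.** Under Rule R, the pairs may be arbitrary for finitely many iterations. One applies the proof from the first iteration after which all pairs come from tasks, and the earlier iterates affect only the constants. Assumption 5 of [9] implies bounded staleness by [9, Lemma 6]. Part 4 therefore contains [9, Proposition 14], including its initialization conditions.

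**Remark 2.** A worker needs only $i$, $\mu$, $z^\ell$ and $w_i^\ell$, exactly as in [9, Section 3]. The controller–worker scheme described there can be retained. The proof of [9, Proposition 15] bounds its staleness from timing and selection hypotheses alone.

## 3 Feature Maps for Unknown Compensation

We now give conditions on the operators that imply Assumption 4.

**Assumption 6.**

1. *For some $\gamma\ge0$ with $\gamma\overline\mu<1-\sigma$, each $T_i+\gamma\,\mathrm{Id}$ is maximal monotone.*
2. *There are $(z^*,w^*)\in Z$ with $z^*\in X$, and continuous functions $h_i:\mathcal H_i\to\mathbb R$, such that*
$$\langle x_i-L_iz^*,\ y_i-w_i^*\rangle\ge h_i(x_i)\ \text{ on }\operatorname{Gph}T_i,\qquad \sum_{i=1}^nh_i(L_iz)\ge0\ \text{ on }\mathcal H_0. \tag{13}$$

Part 1 ensures that the graphs are closed and that all required resolvents exist. Monotone problems with a solution in $X$ satisfy part 2 with $h_i=0$. Here are two larger classes.

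- Let $T_i=A_i+B_i$, where $A_i$ is monotone, $B_i$ is continuous and single-valued, and $\sum_iL_i^*B_iL_i$ is monotone. Then (13) holds with $h_i(x_i)=\langle x_i-L_iz^*,\ B_ix_i-B_iL_iz^*\rangle$.
- Let $L_1=\mathrm{Id}$, and let $T_2,\dots,T_n$ be continuous and single-valued. Suppose only that the full sum satisfies the Minty condition at a solution $z^*$, that is, $\langle z-z^*,v\rangle\ge0$ whenever $v\in\sum_iL_i^*T_i(L_iz)$. Then (13) holds with $h_i(x_i)=\langle x_i-L_iz^*,\ T_ix_i-w_i^*\rangle$ for $i\ge2$ and $h_1=-\sum_{i\ge2}h_i\circ L_i$.

Write $\bar x=x-\operatorname{proj}_{\mathcal W}x$. We take

$$\Xi(x)=\Psi(x)-\Psi(\bar x),$$

which vanishes on the range of $L$. If $\Psi'$ is Lipschitz, $\beta$ may be taken to be twice its Lipschitz constant. We use three choices of $\Psi$.

**(a) Scalar features.** Let $\Psi(x)=(x,\|x_1\|^2,\dots,\|x_n\|^2)\in\mathcal H\times\mathbb R^n$, with $\beta=4$. This adds $n$ scalars to the state.

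**(b) Matrix features.** For $\mathcal H_i=\mathbb R^{m_i}$, let $\Psi(x)=(x,x_1x_1^\top,\dots,x_nx_n^\top)$, with Frobenius norms and $\beta=4$.

**(c) Sobolev features.** For $\mathcal H_i=\mathbb R^{m_i}$, fix an integer $N>2+\frac12\max_im_i$. Let $\mathcal Y=\prod_iH^N(\mathbb R^{m_i})$, and define $\Psi$ by

$$\langle\eta,\Psi(x)\rangle=\sum_i\eta_i(x_i).$$

By the Sobolev embedding theorem, the derivatives of $\eta_i$ of orders $0$, $1$ and $2$ are bounded by a constant times $\|\eta\|$. Taking suprema over $\|\eta\|\le1$ in Taylor's formula shows that $\Psi$ is Fréchet differentiable with a bounded Lipschitz derivative. We fix a corresponding $\beta>0$.

**Proposition 7.** *Let Assumptions 3 and 6 hold, together with one of the following:*

- *(a) Scalar features are used, and $h_i(x_i)=a_i\|x_i-L_iz^*\|^2$ for some $a_i\in\mathbb R$.*
- *(b) Matrix features are used, and each $h_i$ is a polynomial of degree at most two.*
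- *(c) Sobolev features are used, $X$ is bounded, and each $h_i$ is of class $C^N$.*

*Then parts 1–3 of Proposition 5 hold. In particular, under Rule A the sequence $\{(z^k,w^k)\}$ converges strongly to a point of $Z$, although the algorithm is not given the $h_i$.*

*Proof.* Put $\tilde h_i=h_i+\langle w_i^*,\cdot\rangle$ and $\tilde h(x)=\sum_i\tilde h_i(x_i)$. Summing the first inequality of (13) gives $\langle x-Lz^*,y\rangle\ge\tilde h(x)$ on $G$. The second inequality and continuity give $\tilde h\ge0$ on $\mathcal W^\perp$, the closure of the range of $L$. Therefore

$$\langle x-Lz^*,y\rangle\ge\tilde h(x)-\tilde h(\bar x)\qquad\text{on }G. \tag{14}$$

In cases (a) and (b), $\tilde h$ equals $\langle\eta^*,\Psi(\cdot)\rangle$ plus a constant for some $\eta^*$, so (14) is (9).

In case (c), we first bound the output of a task independently of $\eta^\ell$. Put $u=L_i(z^\ell-z^*)$ and $u'=\mu(w_i^\ell-w_i^*)$. The vector $u$ is uniformly bounded because $X$ is bounded. So is $u'$, because $\mu\le\overline\mu$ and (3)–(4) give

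$$\mu\|w^\ell\|\le\frac{1-\sigma}{\beta}\sup_x\|\Xi'(x)\|.$$

Monotonicity of $T_i+\gamma\,\mathrm{Id}$ yields

$$\langle u-\xi,\ u'+\mu\upsilon\rangle\ge-\gamma\overline\mu\|u-\xi\|^2.$$

By (5), $\mu\langle\xi,\upsilon\rangle\ge(1-\sigma)\|\xi\|^2$ and $\mu\|\upsilon\|\le\|\xi\|/(1-\sigma)$. It follows that

$$(1-\sigma-\gamma\overline\mu)\|\xi\|^2\le C(1+\|\xi\|).$$

Hence there is a radius $R$, independent of the run, such that $\|\bar x^k\|\le\|x^k\|\le R$ for every generated pair.

Let $\eta_i^*$ be $\tilde h_i$ multiplied by a smooth compactly supported function equal to one on the ball of radius $R$. Then $\eta^*\in\mathcal Y$, and (14) gives (9) for every generated pair. □

**Remark 3.** In case (c) with $\eta^0=0$, each $\eta^k$ is a linear combination of $\Xi(x^0),\dots,\Xi(x^{k-1})$. The computations involving $\eta^k$ therefore reduce to evaluations of the reproducing kernel of $H^N$ and its gradient. The constant in Proposition 5(2) involves $\|\eta^*\|$ and may grow rapidly with the dimension. In case (a) it has no explicit dependence on the dimension.

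The original algorithm does not suffice even in case (a).

**Example 8.** Take $n=2$, $L_i=\mathrm{Id}$, and $\mathcal H_0=\mathcal H_i=\mathbb C$ regarded as $\mathbb R^2$. Let $T_i$ be multiplication by $\zeta_i$, where

$$\zeta_1=\tfrac12(1+\mathrm i),\qquad \zeta_2=-\zeta_1+\mathrm i\varepsilon,\qquad\varepsilon>0.$$

The only Kuhn–Tucker point is $0$, and (13) holds as in case (a), with $a_1=\frac12$ and $a_2=-\frac12$.

Run [9, Algorithm 1] synchronously and exactly, with any fixed common parameter $\mu>0$. Put $\upsilon_i=y_i-w_i=(\zeta_iz-w_i)/(1+\mu\zeta_i)$. The update of $(z,w_1)$ is multiplication by $I-\theta_kA$, where

$$A(z,w_1)=\big(\upsilon_1+\upsilon_2,\ \tfrac\mu2(\upsilon_2-\upsilon_1)\big).$$

With $D=(1+\mu\zeta_1)(1+\mu\zeta_2)$, direct calculation gives

$$\det A=\mu\,\mathrm i\varepsilon/D,\qquad \operatorname{tr}A=\mu(1-\mathrm i)/D+O(\varepsilon).$$

Thus $A$ has an eigenvalue $\frac\varepsilon2(-1+\mathrm i)+O(\varepsilon^2)$, whose real part is negative for small $\varepsilon$. On the corresponding complex eigenline, $\theta_k/\rho_k$ is a positive constant. Starting from any nonzero point of that line, the iterates diverge geometrically for every choice of $\rho_k\in[\underline\rho,\overline\rho]$.

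## 4 Learning a Quadratic Inequality in Both Variables

The defect in (13) depends only on $x_i$. Semimonotonicity conditions [11, 10, 3] also contain terms in $y_i$. Lemmas 1 and 2 allow these to be learned as well.

In this section $L$ has closed range. Let $\mathcal K=\mathcal H\times\mathcal H$ and $S=\operatorname{ran}L\times\mathcal W$. For a bounded self-adjoint operator $Q$ on $\mathcal K$, write $Q[g]=\langle g,Qg\rangle$. Choose a finite-dimensional space $\mathcal Q$ of such operators, with any inner product.

Also choose intervals $[\underline\mu_i,\overline\mu_i]\subset(0,\infty)$ and numbers $\nu_i>0$. Letting $\mu$ and $\nu$ act blockwise, define

$$\mathcal D_\mu=\{(-\mu y,y)\mid y\in\mathcal H\},\qquad \mathcal N=\{(x,\nu x)\mid x\in\mathcal H\}.$$

Let $\mathcal D$ be the union of the $\mathcal D_\mu$ over $\mu_i\in[\underline\mu_i,\overline\mu_i]$. The set

$$\Lambda=\{Q\in\mathcal Q\mid Q[d]\ge\|d\|^2\text{ on }\mathcal D,\ \ Q[e]\le-\|e\|^2\text{ on }\mathcal N\}$$

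is closed and convex.

**Assumption 9.** *There exist $Q^*\in\Lambda$ and $s^*\in S$ such that*

$$Q^*[g-s^*]\le0\ \text{ for all }g\in G,\qquad Q^*[s]\ge0\ \text{ for all }s\in S. \tag{15}$$

For example, suppose that $Z\ne\emptyset$ and that differences of points of $\operatorname{Gph}T_i$ satisfy

$$\langle\Delta x,\Delta y\rangle\ge a_i\|\Delta x\|^2+a_i'\|\Delta y\|^2,$$

where $\sum_ia_iL_i^*L_i\succeq0$ and $\sum_ia_i'\|w_i\|^2\ge0$ on $\mathcal W$. Let $\mathcal Q$ be spanned by the $3n$ forms $\|x_i\|^2$, $\|y_i\|^2$ and $\langle x_i,y_i\rangle$. A large multiple of

$$\sum_i\big(a_i\|x_i\|^2+a_i'\|y_i\|^2-\langle x_i,y_i\rangle\big)$$

then satisfies Assumption 9, provided that $a_i\mu^2+\mu+a_i'>0$ on $[\underline\mu_i,\overline\mu_i]$ and $a_i+a_i'\nu_i^2<\nu_i$. These inequalities are strict, so choosing $\mu$ and $\nu$ does not require the exact moduli.

**Lemma 10.** *Every $Q\in\Lambda$ is invertible, and $\|Q^{-1}\|\le1$.*

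*Proof.* Fix an admissible $\mu$. The vectors $(-\mu_i,1)$ and $(1,\nu_i)$ are independent, so $\mathcal K=\mathcal D_\mu\oplus\mathcal N$. For $g=d+e\ne0$ in this decomposition, we have $d-e\ne0$ and

$$\langle Qg,d-e\rangle=Q[d]-Q[e]\ge\|d\|^2+\|e\|^2\ge\|g\|\,\|d-e\|.$$

Thus $\|Qg\|\ge\|g\|$. A self-adjoint operator that is bounded below is invertible. □

---

**Algorithm 2.** The state is $\pi=(\eta,Q)\in\Omega=\mathcal K\times\Lambda$. Choose $\pi^0\in\Omega$. For $k=0,1,\dots$:

1. Compute $t^k=(\hat x,\hat y)=(Q^k)^{-1}\eta^k$.
2. Let $z^k$ be the least-norm solution of $L^*\nu Lz=L^*(\nu\hat x-\hat y)$. Put $w^k=\hat y+\nu(Lz^k-\hat x)$ and $s^k=(Lz^k,w^k)$.
3. Update $g^k=(x^k,y^k)$ as in step 2 of Algorithm 1. A task issued at iteration $\ell$ now takes an exact resolvent step from $t_i^\ell$. That is, it returns $g_i\in\operatorname{Gph}T_i$ with $g_i-t_i^\ell=(-\mu\upsilon,\upsilon)$ for some $\upsilon$, using any $\mu\in[\underline\mu_i,\overline\mu_i]$.
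4. Apply Rule R or Rule A to
$$c_k(\eta,Q)=Q[g^k]-Q[s^k]-2\langle\eta,\ g^k-s^k\rangle.$$

---

Because $L$ has closed range, step 2 defines a bounded linear map $t^k\mapsto(z^k,w^k)$. By construction, $s^k\in S$ and $s^k-t^k\in\mathcal N$.

**Proposition 11.** *Suppose that $L$ has closed range, Assumption 9 holds, every task returns a pair, and $\ell(i,k)\to\infty$ for each $i$. Then Algorithm 2 satisfies the conclusions of parts 2 and 3 of Proposition 5. The constant now depends on $\pi^0$, $Q^*$, $s^*$, $L$ and the choices defining the algorithm.*

*Proof.* For $\pi^*=(Q^*s^*,Q^*)$, condition (15) gives

$$c_k(\pi^*)=Q^*[g^k-s^*]-Q^*[s^k-s^*]\le0.$$

Thus Lemma 1 applies. By Lemma 10 and the identity

$$t-t'=Q^{-1}\big(\eta-\eta'-(Q-Q')t'\big),$$

the map $\pi\mapsto t$ is Lipschitz on bounded subsets of $\Omega$. The vector $d^k=(g_i^k-t_i^{\ell(i,k)})_i$ lies in $\mathcal D$, and it is therefore within $C\delta_k$ of $g^k-t^k$.

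Put $\tilde r_k^2=\|g^k-t^k\|^2+\|s^k-t^k\|^2$. Since $\eta^k=Q^kt^k$ and $Q^k\in\Lambda$,

$$c_k(\pi^k)=Q^k[g^k-t^k]-Q^k[s^k-t^k]\ge\tilde r_k^2-C\delta_k(\tilde r_k+\delta_k).$$

The identity $Q[g]-Q[s]=\langle g-s,Q(g+s)\rangle$ and the boundedness of $\{t^k\}$ give $\|\nabla c_k\|\le C(\tilde r_k+\tilde r_k^2)$. Lemma 2 applies to $\tilde r_k$, and $r_k=\|g^k-s^k\|\le\sqrt2\,\tilde r_k$.

Under Rule A, $\{\pi^k\}$ converges, and so does $\{(z^k,w^k)\}$. The remaining claims follow from $r_k\to0$ and $g^k\in G$. □

Proposition 7(c) reaches problems that no inequality of the type (15) can cover, even if the form is known.

**Example 12.** On $\mathbb R$, let $L_1=L_2=1$, $T_1=\sin+N_{[0,1]}$ and $T_2=-\sin$, where $N_{[0,1]}$ is the normal cone. This problem belongs to the first class following Assumption 6, so Proposition 7(c) applies with $\gamma=1$.

Suppose that (15) holds for a symmetric $Q^*$ that is positive definite on some $\mathcal D_\mu$. Put $F=Q^*[\cdot-s^*]$. In the coordinates $(x_1,x_2,y_1,y_2)$, the set $S$ is the plane $\{(z,z,w,-w)\}$.

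On $S$, the function $F$ is a nonnegative quadratic, so its zero set is affine. That set contains the curve $w=\sin z$, $0\le z\le1$, and hence $F=0$ on $S$. It follows that $\nabla F=(u,-u,v,v)$ on $S$, with $u$ and $v$ affine in $(z,w)$.

Each point of the curve maximizes $F$ over $G$. Differentiating along the graph of $T_1$ gives

$$u(z,\sin z)+v(z,\sin z)\cos z=0\qquad(0<z<1).$$

The functions $1$, $z$, $\sin z$, $\cos z$, $z\cos z$ and $\sin z\cos z$ are linearly independent, so $u=v=0$. Therefore $F(s+d)=Q^*[d]>0$ for $s\in S$ and $0\ne d\in\mathcal D_\mu$. Since $\mathbb R^4=S\oplus\mathcal D_\mu$, this forces $G\subseteq S$, which is false.

## 5 An Asynchronous ADMM-Like Algorithm with Nonconvex Blocks

We now apply Algorithm 1 to (1), with $x_i\in\mathbb R^{n_i}$ and $b\in\mathbb R^m$.

**Assumption 13.** *There are symmetric matrices $P_1,\dots,P_n$ and a number $\gamma\ge0$ such that:*

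1. *Each $\varphi_i=f_i-\frac12\langle\cdot,P_i\,\cdot\rangle$ is closed, proper and convex. We write $\partial f_i=\partial\varphi_i+P_i$.*
2. *$\sum_i\langle x_i,P_ix_i\rangle\ge0$ whenever $\sum_iM_ix_i=0$.*
3. *$P_i+\gamma M_i^\top M_i\succeq0$ for each $i$.*
4. *There is a KKT pair $(x^*,\lambda^*)$, meaning that $\sum_iM_ix_i^*=b$ and $-M_i^\top\lambda^*\in\partial f_i(x_i^*)$ for each $i$.*
5. *The subproblems (16) below have minimizers for all $z_i$, $\lambda$ and $\mu\in(0,\overline\mu]$.*

Part 3 holds for large $\gamma$ if the $M_i$ have full column rank. Part 5 holds if the $f_i$ have bounded domains. The convex problems satisfying Assumptions 16 and 17 of [9] are included, with $P_i=0$; see [9, Proposition 18].

The multiblock ADMM in [2] allows one weakly convex block when the others are strongly convex. Here every block may be nonconvex, as can happen with the constraint $x_1=x_2$ and $P_1=-P_2=\operatorname{diag}(1,-1)$.

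Choose $b_i$ with $\sum_ib_i=b$, and set

$$\mathcal H_i=\mathbb R^m,\qquad X=\mathcal H_0=\Big\{z\in\mathbb R^{mn}\ \Big|\ \sum_iz_i=0\Big\},\qquad L_iz=z_i,$$

$$\operatorname{Gph}T_i=\{(b_i-M_ix_i,\ \lambda_i)\mid -M_i^\top\lambda_i\in\partial f_i(x_i)\}.$$

We denote graph pairs by $(\omega_i,\lambda_i)$, reserving $x_i$ for the variables of (1). With $e(\omega)=\sum_i\omega_i$, take

$$\Xi(\omega)=\big(e(\omega),\ e(\omega)\omega^\top\big)\in\mathbb R^m\times\mathbb R^{m\times mn},\qquad\beta=2\sqrt n,\qquad\sigma=0.$$

Writing $\eta=(p,K)$, formula (3) gives every block the multiplier $p+Kz$. Algorithm 1 takes the following form, which uses neither the $P_i$ nor $\gamma$.

---

**Algorithm 3.** Choose $z^0\in\mathcal H_0$, $p^0$ and $K^0$. For $k=0,1,\dots$:

1. Set $\lambda^k=p^k+K^kz^k$.
2. Update the block results as in Algorithm 1. A task issued at iteration $\ell$ uses $(z_i,\lambda)=(z_i^\ell,\lambda^\ell)$ and $1/\mu=1/\hat\mu+2\sqrt n\,\|(p^\ell,K^\ell)\|$. It computes
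$$x_i\in\operatorname*{Arg\,min}_x\Big\{f_i(x)+\langle\lambda,M_ix\rangle+\frac1{2\mu}\|M_ix-b_i+z_i\|^2\Big\} \tag{16}$$
and returns $x_i$, $\ \omega_i=b_i-M_ix_i$ and $\lambda_i=\lambda+(z_i-\omega_i)/\mu$.
3. With $e^k=b-\sum_iM_ix_i^k$, apply Rule R or Rule A to
$$c_k(z,p,K)=\sum_i\langle z_i-\omega_i^k,\lambda_i^k\rangle+\langle e^k,\ p+K\omega^k\rangle.$$

---

Under Rule R, step 3 is

$$z_i^{k+1}=z_i^k-\theta_k\Big(\lambda_i^k-\frac1n\sum_j\lambda_j^k\Big),\qquad p^{k+1}=p^k-\theta_ke^k,\qquad K^{k+1}=K^k-\theta_ke^k(\omega^k)^\top.$$

The update of $p$ is the usual multiplier step. The additional coordination step is a rank-one update of $K$.

**Lemma 14.** *Under parts 2 and 3 of Assumption 13, there is a quadratic form $B$ on $\mathbb R^{mn}$ that is nonnegative on $\mathcal H_0$ and satisfies*

$$B(M_1x_1,\dots,M_nx_n)\le\sum_i\langle x_i,P_ix_i\rangle\qquad\text{for all }x.$$

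*Proof.* Let $M$ and $P$ be block diagonal with blocks $M_i$ and $P_i$, and let $R=(P+\gamma M^\top M)^{1/2}$. For $\omega\in\operatorname{ran}M$, define

$$B_0(\omega)=\min_{Mx=\omega}\langle x,Px\rangle=\operatorname{dist}^2\big(RM^\dagger\omega,\ R(\ker M)\big)-\gamma\|\omega\|^2.$$

This is a quadratic form, and by part 2 it is nonnegative on $U=\mathcal H_0\cap\operatorname{ran}M$. Choose a linear projection $J$ onto $\operatorname{ran}M$ that vanishes on a complement of $U$ in $\mathcal H_0$. Then $J\mathcal H_0=U$, and $B=B_0\circ J$ has the required properties. □

**Proposition 15.** *Let Assumption 13 hold. Run Algorithm 3 either with Rule R and bounded staleness, or with Rule A and $\ell(i,k)\to\infty$ for each $i$. Let $f^*$ be the global optimal value of (1). Then*

$$\varepsilon_k=\Big|\sum_if_i(x_i^k)-f^*\Big|+\Big\|\sum_iM_ix_i^k-b\Big\|\longrightarrow0,$$

*and every cluster point of $\{x^k\}$ is a global solution. With bounded staleness, $\sum_k\varepsilon_k^2<\infty$ under either rule. Under Rule A, the sequences $\{\lambda^k\},\{\lambda_1^k\},\dots,\{\lambda_n^k\}$ converge to a common KKT multiplier.*

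*Proof.* The optimality condition for (16) shows that each task is an exact resolvent step for $T_i$. Thus Assumption 3 holds.

Put $z_i^*=b_i-M_ix_i^*$. For graph pairs $(\omega_i,\lambda_i)$ arising from points $x_i$, monotonicity of $\partial\varphi_i$ and Lemma 14 give

$$\sum_i\langle\omega_i-z_i^*,\ \lambda_i-\lambda^*\rangle\ge\sum_i\langle x_i-x_i^*,\ P_i(x_i-x_i^*)\rangle\ge B(\omega-z^*).$$

Let $\bar\omega$ be the projection of $\omega$ onto $\mathcal H_0$. Since $B(\bar\omega-z^*)\ge0$,

$$\sum_i\langle\omega_i-z_i^*,\lambda_i\rangle\ge\langle e(\omega),\lambda^*\rangle+B(\omega-z^*)-B(\bar\omega-z^*).$$

The right side is a polynomial of degree at most two that vanishes on $\ker e$. Using $e(\omega)$ as the first $m$ coordinates shows that it has the form $\langle e(\omega),p^*+K^*\omega\rangle$. This verifies Assumption 4. By Proposition 5, $\{z^k\}$ and $\{\lambda^k\}$ are bounded and $r_k\to0$. With bounded staleness, $\{r_k\}$ is square summable.

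Part 1 of Assumption 13 implies

$$f_i(x')\ge f_i(x)+\langle v,x'-x\rangle+\tfrac12\langle x'-x,P_i(x'-x)\rangle\qquad\text{for }v\in\partial f_i(x).$$

Applied at $x^*$ and combined with part 2, this shows that $x^*$ is globally optimal. Applying it at $x^*$ and at $x^k$, and writing $B_k=B(\omega^k-z^*)$, we obtain

$$\langle\lambda^*,e^k\rangle+\tfrac12B_k\ \le\ \sum_if_i(x_i^k)-f^*\ \le\ \sum_i\langle\lambda_i^k,\ \omega_i^k-z_i^*\rangle-\tfrac12B_k.$$

Now $\|\omega^k-z^k\|\le r_k$ and $\|\lambda_i^k-\lambda^k\|\le r_k$. Since $e(z^k)=0$, we have $e^k=O(r_k)$. Since $B(z^k-z^*)\ge0$, we have $B_k\ge-Cr_k$. The last sum of inner products is $O(r_k)$, because $\sum_i\langle\lambda^k,z_i^k-z_i^*\rangle=0$. Hence $\varepsilon_k=O(r_k)$. The claim about cluster points follows from lower semicontinuity.

For the final claim, by Proposition 5(3) it suffices to show that $\operatorname{Gph}T_i$ is closed. Parts 1 and 3 of Assumption 13 give

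$$\langle\Delta\omega,\Delta\lambda\rangle\ge-\gamma\|\Delta\omega\|^2$$

for differences of graph points, and therefore for differences of points in the closure of the graph. Take a point $(z_i,\lambda)$ in that closure and solve (16) with $\mu\le\overline\mu$ and $\mu\gamma<1$. The resulting graph point differs from $(z_i,\lambda)$ by a vector with $\Delta\omega=-\mu\Delta\lambda$. The displayed inequality forces this vector to be zero, so the graph is closed. □

## References

[1] M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer. Theoretical foundations of the potential function method in pattern recognition learning. *Autom. Remote Control*, 25:821–837, 1964.

[2] J. H. Alcantara, M. N. Dao, and A. Takeda. Douglas–Rachford for multioperator comonotone inclusions with applications to multiblock optimization. arXiv:2506.22928, version of October 2026.

[3] J. H. Alcantara, M. N. Dao, and A. Takeda. A splitting framework for composite semimonotone inclusions. arXiv:2608.16609, 2026.

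[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[5] M. N. Bùi and P. L. Combettes. Multivariate monotone inclusions in saddle form. *Math. Oper. Res.*, 47:1082–1109, 2022.

[6] T. H. Chang, M. Hong, W. C. Liao, and X. Wang. Asynchronous distributed ADMM for large-scale optimization, part I: Algorithm and convergence analysis. *IEEE Trans. Signal Process.*, 64:3118–3130, 2016.

[7] P. L. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 168:645–672, 2018.

[8] M. N. Dao and H. M. Phan. Adaptive Douglas–Rachford splitting algorithm for the sum of two operators. *SIAM J. Optim.*, 29:2697–2724, 2019.

[9] J. Eckstein. A simplified form of block-iterative operator splitting and an asynchronous algorithm resembling the multi-block alternating direction method of multipliers. *J. Optim. Theory Appl.*, 173:155–182, 2017. Numbering refers to the preprint of July 8, 2016.

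[10] B. Evens, P. Latafat, and P. Patrinos. Spingarn's method and progressive decoupling beyond elicitable monotonicity. arXiv:2504.00836, 2025.

[11] B. Evens, P. Pas, P. Latafat, and P. Patrinos. Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. *Math. Program.*, 214, 2025.

[12] G. C. Goodwin and K. S. Sin. *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[13] F. J. Gould. Extensions of Lagrange multipliers in nonlinear programming. *SIAM J. Appl. Math.*, 17:1280–1297, 1969.

[14] Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thèse, Université de Paris, 1968.

[15] P. R. Johnstone and J. Eckstein. Convergence rates for projective splitting. *SIAM J. Optim.*, 29:1931–1957, 2019.

[16] P. R. Johnstone and J. Eckstein. Projective splitting with forward steps: Asynchronous and block-iterative operator splitting. arXiv:1803.07043, 2018.

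[17] J. I. Madariaga. Inexact asynchronous block-iterative primal-dual decomposition algorithm for monotone inclusions. arXiv:2612.12008, 2026.

[18] L. F. Maia, R. D. C. Monteiro, and G. N. Silva. A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems. arXiv:2611.00570, 2026.

[19] J.-C. Pesquet and F. Roldán. Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems. arXiv:2608.22687, 2026.

[20] R. T. Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. *Set-Valued Var. Anal.*, 27:863–893, 2019.

[21] W. Takahashi, Y. Takeuchi, and R. Kubota. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.*, 341:276–286, 2008.
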